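\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\EF}{\mathrm{EF}}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\Step}{Step}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of Square-Root Regret under\\ Envy-Freeness at the Time of Decision}
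\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning algorithm is envy-free at the time of decision if it never treats a group worse, beyond a given slack, than it has treated any group so far. Salem, Gupta and Kamble introduced this constraint in stochastic convex optimization with bandit feedback. Their main theorem is a regret bound of $\cO(N^2\sqrt T\log^2T)$ for $N$ groups, obtained through an adaptive search for lags, coordinate descent, the merging of groups, and induction on $N$. We give a proof of about two pages that needs none of these. The algorithm is projected gradient descent in which the iterates are never played: all groups trail the iterate by one common, geometrically shrinking lag. Its regret is $\cO(N\sqrt T\log(NT))$.

The hypothesis of the theorem needs one correction. For $N=1$ we prove the bound under the stated hypothesis. For $N\ge2$, the statement imposes the Polyak-{\L}ojasiewicz (PL) inequality on the cost of each group, whereas the original argument also needs it for merged groups. We prove the bound under a growth condition that follows from this second requirement. We also show that the statement as printed is false: if only the individual costs are PL, every envy-free algorithm has worst-case regret $\Omega(T^{2/3})$.
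\end{abstract}

\section{Introduction}

A retailer that does not know its demand has to try out discounts, and its customers compare what they are offered with what others were offered before. Suppose the retailer promises never to reduce a discount, and to keep the discounts of different customer segments within fixed distances of each other. Every experiment is then irreversible, and a discount that goes too far must be paid for until the end of the horizon.

Salem, Gupta and Kamble \cite{sgk} formalized this promise. Their main result says that, for smooth convex costs with enough curvature, it can be kept with regret $\widetilde\cO(\sqrt T)$, the best rate possible even without the promise. Their proof builds three algorithms, for one, two and $N$ groups. Much of it is spent deciding when to refine an estimate, which group to move, and which constraints are tight at the optimum. This raises a question: \emph{does an algorithm have to make these decisions at all?} We show that it does not. One fixed sampling schedule and one projection work for every $N$.

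\subsection{The model}

We use the model of \cite{sgk}; all numbered references to that paper are to its arXiv version. In each period $t=1,\dots,T$, group $i\in[N]$ receives a decision $\x_t(i)\in\cX=[x_{\min},x_{\max}]$, and larger decisions are preferred. The cost is $f(\x)=\sum_i f_i(\x(i))$, where the functions $f_i$ are unknown.

\paragraph{Fairness constraints.} We are given slacks $s(i,j)\ge0$ with $s(i,i)=0$.

\begin{definition}[\cite{sgk}]
The decisions are \emph{envy-free at the time of decision} (EFTD) if $\x_t(i)\ge\x_{t'}(j)-s(i,j)$ for all groups $i,j$ and all periods $t'\le t$.
\end{definition}

Write
\[
\EF=\{\x\in\mathbb R^N:\x(i)\ge\x(j)-s(i,j)\text{ for all }i,j\},\qquad \cK=\EF\cap\cX^N .
\]
EFTD says exactly that $\x_1\le\x_2\le\cdots$ coordinatewise and that every $\x_t$ lies in $\cK$. Two properties are immediate from the defining inequalities:
\begin{itemize}
\item[(E1)] $\EF$ and $\cK$ are convex and closed under coordinatewise minimum $\wedge$ and maximum $\vee$;
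\item[(E2)] $\EF$ is invariant under translation along $\one=(1,\dots,1)$.
\end{itemize}

\paragraph{Feedback and regret.} In period $t$ the algorithm sees $Y_{i,t}=f_i(\x_t(i))+\varepsilon_{i,t}$ for every group $i$, where $\varepsilon_{i,t}$ is sub-Gaussian noise (Assumption~\ref{a:noise}). Its regret is
\[
\Regret(T)=\sum_{t=1}^T\mathbb E\,h(\x_t),\qquad\text{where } h(\x)=f(\x)-\min_{\EF}f .
\]

\subsection{Overview of results}

Our first assumption collects the conditions of \cite{sgk} on smoothness and on the location of the optimum.

\begin{assumption}\label{a:smooth}
Each $f_i:\mathbb R\to\mathbb R$ is convex and differentiable, is $\beta$-smooth on $\cX$ (that is, $f_i'$ is $\beta$-Lipschitz there), and has a left-most minimizer $\bu(i)$. We are given a starting point $\x_0\in\cK$, for instance $x_{\min}\one$, with $\x_0(i)<\bu(i)$ for all $i$. The minimum of $f$ over $\EF$ is attained in $\cK$.
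\end{assumption}

The last condition is necessary for sublinear regret. It is automatic if $\bu\in\cX^N$, as in \cite[Theorem 5.1]{sgk}, because clipping every coordinate to $\cX$ then preserves $\EF$ and increases no $f_i$. We let $B$ bound the oscillation of each $f_i$ on $\cX$, so that $0\le h\le NB$ on $\cK$. When $\bu\in\cX^N$ one can take $B=\beta(x_{\max}-x_{\min})^2/2$.

Call a function $\psi$ \emph{$\alpha$-PL} on an interval $I$ if $\psi(y)-\min_I\psi\le\psi'(y)^2/(2\alpha)$ for all $y\in I$. We use curvature only through the following condition.

\begin{assumption}[growth]\label{a:growth}
For some $\alpha\in(0,\beta]$ and some minimizer $\x^*\in\cK$ of $f$ over $\EF$,
\[
h(\x)\ge\tfrac\alpha2\|\x^*-\x\|^2\qquad\text{for all }\x\in\cK\text{ with }\x\le\x^* .
\]
\end{assumption}

The restriction $\alpha\le\beta$ loses nothing, since $\alpha$ can always be decreased. Table~\ref{t:results} lists the results.

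\paragraph{\it The upper bound.} Under these assumptions we give an EFTD algorithm with regret $\cO(N\sqrt T\log(NT))$ that does not need to know $\alpha$ (Theorem~\ref{t:main}). This implies the bound $\cO(N^2\sqrt T\log^2T)$ of \cite[Theorems 5.1--5.3]{sgk}. Assumption~\ref{a:growth} holds when $N=1$ and the cost is PL, when the costs are strongly convex, and whenever the costs of merged groups are PL (Lemma~\ref{l:pl}).

\paragraph{\it A necessary correction.} The statements in \cite{sgk} ask only that each individual $f_i$ be PL. For $N\ge2$ we do not prove this literal version, because it is false. Away from their own minimizers, two PL costs can look like $y+y^4$ and $-y$ near $y=0$. If an envy constraint ties the two groups together, their joint cost is $y^4$, which is not PL. The original proof passes over this case: \cite[Appendix B.2]{sgk} treats the merged cost as strongly convex, and the induction for \cite[Theorem 5.3]{sgk} applies the theorem to the merged instance. Theorem~\ref{t:lower} shows that no other algorithm or proof can close the gap, even with constants that depend on $f$.

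\begin{table}[t]
\centering\small
\caption{Regret of EFTD algorithms for smooth convex costs under noisy feedback.}\label{t:results}
\begin{tabular}{|l||l|l|}
\hline
\textbf{Curvature hypothesis} & \textbf{Stated in \cite{sgk}} & \textbf{Proved here}\\ \hline\hline
\rule{0pt}{12pt}$N=1$, PL & $\cO(\sqrt T\log^2T)$ & $\cO(\sqrt T\log T)$\\ \hline
\rule{0pt}{12pt}$N\ge2$, strongly convex, or PL for merged groups & $\cO(N^2\sqrt T\log^2T)$ & $\cO(N\sqrt T\log(NT))$\\ \hline
\rule{0pt}{12pt}$N\ge2$, PL for individual groups only & $\cO(N^2\sqrt T\log^2T)$ & $\Omega(T^{2/3})$\\ \hline
\end{tabular}
\end{table}

\paragraph{\it Organization.} Section~\ref{s:related} reviews earlier work. Section~\ref{s:step} analyzes one descent step, and Section~\ref{s:noisy} adds noise and proves the regret bound. Section~\ref{s:scope} relates the growth condition to the PL inequality and states the lower bound, which is proved in Appendix~\ref{app:lower}. Section~\ref{s:discussion} lists consequences and open questions.

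\section{Related Work}\label{s:related}

\emph{Stochastic convex optimization.} Gradient descent on two-point secants goes back to Kiefer and Wolfowitz \cite{kw}. Cope \cite{cope} showed that regret of order $\sqrt T$ is unavoidable for smooth, strongly convex costs, with no constraint on the trajectory. Our progress estimate, Lemma~\ref{l:step}(2), is the standard comparison with a point on the segment to the optimum \cite{nesterov}; see \cite{kns} for the relation between the PL inequality and quadratic growth. Preserving a linear rate by increasing sample sizes geometrically is also a known device \cite{fs}.

\paragraph{\it Learning with monotone decisions.} The closest work is \cite{sgk}, which contains the only earlier proof of the theorem that we know of. From it we take lagged sampling points, geometric lags, about $\delta^{-4}$ samples at lag $\delta$, and secants biased toward caution. Its authors also suggest adding monotonicity constraints to a first-order method, and they identify overshooting of a constrained optimum as the obstacle \cite[Section 7]{sgk}. What we add is that this obstacle does not arise on $\EF$, and that the search for lags disappears if all groups are lagged together and the iterate is never played.

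For one group with a Lipschitz unimodal objective, Chen \cite{chen} and Jia, Li and Ravi \cite{jlr1} found the rate $\widetilde\Theta(T^{3/4})$. Our lower bound adapts their idea of instances that agree up to a turning point, together with Chen's stopped divergence argument. Cautious updates on a fixed geometric schedule appear in \cite{jlr2}, for a single price and parametric demand.

\paragraph{\it Optimization on lattices.} Comparing two minimizers through their meet and join, as in Lemma~\ref{l:step}(1), is the method of Topkis \cite{topkis}. Isac \cite{isac} showed that projection onto a closed convex sublattice preserves order, and this has been used to solve variational inequalities \cite{no,nn}. We prove the instance we need directly.

\section{Monotone descent without noise}\label{s:step}

Assumptions~\ref{a:smooth} and~\ref{a:growth} hold throughout this section. For $\w\in\cK$ and $\bg\in\mathbb R^N$, define
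\[
\Step(\w,\bg)=\argmin_{\x\in\cK,\ \x\ge\w}m(\x),\qquad m(\x)=\langle\bg,\x-\w\rangle+\tfrac\beta2\|\x-\w\|^2 .
\]
This is the projection of $\w-\bg/\beta$ onto the feasible points above $\w$. The first lemma says that if $\bg$ errs only upward, then the step is safe and makes progress.

\begin{lemma}\label{l:step}
Let $\w\in\cK$ with $\w\le\x^*$, let $\bg=\nabla f(\w)+\be$ with $\be\ge0$, and let $\w^+=\Step(\w,\bg)$. Then:
\begin{enumerate}
\item $\w^+\le\x^*$;
\item $h(\w^+)\le\big(1-\frac{\alpha}{8\beta}\big)h(\w)+\frac{1}{2\beta}\|\be\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\bd=(\w^+-\x^*)\vee0$. By (E1), the points $\w^+-\bd=\w^+\wedge\x^*$ and $\x^*+\bd=\w^+\vee\x^*$ lie in $\cK$, and the former is at least $\w$. First-order optimality of $\w^+$ and of $\x^*$ therefore gives
\[
\langle\nabla m(\w^+),\bd\rangle\le0\le\langle\nabla f(\x^*),\bd\rangle .
\]
But whenever $\bd(i)>0$, the $i$th entry of $\nabla m(\w^+)$ is
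\[
\bg(i)+\beta\big(\w^+(i)-\w(i)\big)>f_i'(\w(i))+\beta\big(\x^*(i)-\w(i)\big)\ge f_i'(\x^*(i)).
\]
Hence $\bd=0$.

(2) Since $\langle\be,\w^+-\w\rangle\ge0$, smoothness gives $h(\w^+)-h(\w)\le m(\w^+)$. Put $r=\|\x^*-\w\|$ and $\lambda=\alpha/(4\beta)$. The point $\w+\lambda(\x^*-\w)$ is a candidate in the definition of $\w^+$, and $\langle\nabla f(\w),\x^*-\w\rangle\le-h(\w)$ by convexity. So
\[
m(\w^+)\le\lambda\Big(-h(\w)+\|\be\|r+\frac{\alpha r^2}{8}\Big)
\le\lambda\Big(-h(\w)+\frac{2\|\be\|^2}{\alpha}+\frac{\alpha r^2}{4}\Big).
\]
By growth, $\alpha r^2/4\le h(\w)/2$, which finishes the proof.
\end{proof}

When envy constraints are tight, $\nabla f(\x^*)$ need not vanish, and moving one group by $\delta$ can cost order $\delta$. The second lemma says that moving all groups together costs only order $\delta^2$.

\begin{lemma}\label{l:lag}
If $\w\in\cK$, $\w\le\x^*$ and $\w-\delta\one\in\cX^N$, then $h(\w-\delta\one)\le\frac{3\beta}{\alpha}h(\w)+\beta N\delta^2$.
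\end{lemma}

\begin{proof}
By (E2), $\x^*$ minimizes $f$ on the line $\x^*+\mathbb R\one$, so $\langle\nabla f(\x^*),\one\rangle=0$. Smoothness and convexity give
\[
h(\w-\delta\one)\le\langle\nabla f(\x^*),\w-\x^*\rangle+\tfrac\beta2\|\w-\x^*-\delta\one\|^2\le h(\w)+\beta\|\w-\x^*\|^2+\beta N\delta^2 .
\]
Now apply growth and $\alpha\le\beta$.
\end{proof}

\section{A near-optimal EFTD algorithm with noisy feedback}\label{s:noisy}

\begin{assumption}[noise]\label{a:noise}
For a known $\sigma>0$ and all $i$, $t$ and $\lambda\in\mathbb R$, the expectation of $e^{\lambda\varepsilon_{i,t}}$ given the past and $\x_t$ is at most $e^{\lambda^2\sigma^2/2}$.
\end{assumption}

This covers the independent, centered, sub-Gaussian noise of \cite{sgk}, with $\sigma$ an absolute constant times their norm bound \cite[Proposition 2.5.2]{vershynin}. We use the Azuma--Hoeffding inequality: a sum of $n$ noise terms from fixed distinct periods, with fixed signs, exceeds $a$ in absolute value with probability at most $2e^{-a^2/(2n\sigma^2)}$.

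\paragraph{\it Algorithm design.} To estimate a gradient safely, one samples behind the iterate. If the iterate is then played, the next step must be longer than the next lag, or the decisions would decrease. This is what forces the lags in \cite{sgk} to adapt to the gradient of each group. Algorithm~\ref{alg} plays only lagged points and starts each epoch with the lag at which the previous one ended. Steps of any length, including zero, are then allowed. Because the lag is common to all groups, it preserves the envy constraints, and two decisions suffice to estimate all $N$ derivatives.

\begin{algorithm}[ht]
\small\DontPrintSemicolon
\SetKwInOut{Input}{input}
\Input{$T$, $\beta$, $\sigma$, $\cK$, starting point $\x_0$, rate $\eta\in(0,1)$}
Set $q=1-\eta$,\quad $L=1+\dfrac{8\sigma^2\log(NT)}{\beta^2\eta^6}$,\quad $\delta_k=\eta q^k$,\quad $n_k=\lceil Lq^{-4k}\rceil$,\quad $\w_0=\x_0+\delta_0\one$\;
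\For{$k=0,1,2,\dots$ (stopping after $T$ periods)}{
Play $\w_k-\delta_k\one$ for $n_k$ periods; let $\overline{\mathbf Y}_k\in\mathbb R^N$ be the average feedback\;
Play $\w_k-\delta_{k+1}\one$ for $n_k$ periods; let $\overline{\mathbf Y}'_k\in\mathbb R^N$ be the average feedback\;
$\bg_k\leftarrow(\overline{\mathbf Y}'_k-\overline{\mathbf Y}_k)/(\delta_k-\delta_{k+1})+2\beta\delta_k\one$\;
$\w_{k+1}\leftarrow\Step(\w_k,\bg_k)$\;
}
\caption{Projected gradient descent with a common lag}\label{alg}
\end{algorithm}

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:smooth}, \ref{a:growth} and~\ref{a:noise} hold, and let
\[
0<\eta\le\eta_0:=\min\Big\{\frac{\alpha}{24\beta},\ \min_i\big(\bu(i)-\x_0(i)\big)\Big\}.
\]
Then Algorithm~\ref{alg} satisfies EFTD for every realization of the noise, and
\[
\Regret(T)\le\frac{16\beta(B+\beta)}{\alpha}\,N\sqrt{\frac{LT}{\eta}}+B .
\]
In particular, $\eta=(\log T)^{-1/7}$ gives regret $\cO(N\sqrt T\log(NT))$ for all $T$ large enough that $\eta\le\eta_0$. The hidden constant depends only on $\alpha$, $\beta$, $\sigma$ and $B$.
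\end{theorem}

\noindent\emph{Proof.} We establish three claims and then add up the regret.

\begin{claim}[feasibility]\label{c:feas}
We have $\w_0\le\x^*$, all iterates lie in $\cK$, and the decisions satisfy EFTD.
\end{claim}

By (E2) and the choice of $\eta$, we have $\w_0\in\EF$ and $\w_0\le\bu$. Each $f_i$ is strictly decreasing to the left of $\bu(i)$, so the point $\x^*\vee\w_0\in\EF$ would be cheaper than $\x^*$ unless $\w_0\le\x^*$ (an observation also made in \cite[Claim 4.2]{sgk}). Thus $\x_0\le\w_0\le\x^*$ and $\w_0\in\cK$. By the definition of $\Step$, the iterates stay in $\cK$ and never decrease. The decisions start at $\x_0$ and satisfy
\[
\w_k-\delta_k\one\le\w_k-\delta_{k+1}\one\le\w_{k+1}-\delta_{k+1}\one\le x_{\max}\one .
\]
They lie in $\EF$ by (E2). \hfill$\diamond$

\begin{claim}[gradient accuracy]\label{c:grad}
With probability at least $1-1/(NT)$, every completed epoch satisfies
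\begin{equation}\label{e:good}
0\le\bg_k-\nabla f(\w_k)\le3\beta\delta_k\one .
\end{equation}
\end{claim}

The exact secant for group $i$ equals $f_i'$ at a point of $[\w_k(i)-\delta_k,\w_k(i)]$, so it lies between $f_i'(\w_k(i))-\beta\delta_k$ and $f_i'(\w_k(i))$. Hence \eqref{e:good} holds if the noise changes each secant by at most $\beta\delta_k$. Since $\delta_k-\delta_{k+1}=\eta\delta_k$, this fails for a given $i$ and $k$ with probability at most
\[
2\exp\Big(-\frac{n_k\beta^2\eta^2\delta_k^4}{4\sigma^2}\Big)\le2\exp\Big(-\frac{L\beta^2\eta^6}{4\sigma^2}\Big)\le\frac{2}{(NT)^2}.
\]
Take a union bound over $N$ groups and at most $T/2$ completed epochs. \hfill$\diamond$

\begin{claim}[convergence]\label{c:conv}
Let $A=N(B+\beta)$. On the event \eqref{e:good}, every iterate satisfies $\w_k\le\x^*$ and $h(\w_k)\le Aq^{2k}$.
\end{claim}

This holds for $k=0$. If it holds for $k$, then Lemma~\ref{l:step} gives $\w_{k+1}\le\x^*$. Since $\alpha/(8\beta)\ge3\eta$ and $\frac92\eta\le1$, it also gives
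\[
h(\w_{k+1})\le(1-3\eta)Aq^{2k}+\tfrac92N\beta\eta^2q^{2k}\le(1-2\eta)Aq^{2k}\le Aq^{2k+2}.\tag*{$\diamond$}
\]

Now suppose \eqref{e:good} holds, and let period $t$ belong to epoch $k$. Then
\[
t\le\sum_{j\le k}2n_j\le4L\sum_{j\le k}q^{-4j}\le\frac{4L}{\eta}\,q^{-4k}.
\]
The lag in this period is at most $\delta_k$, so Lemma~\ref{l:lag} and Claim~\ref{c:conv} give
\[
h(\x_t)\le\frac{4\beta}{\alpha}Aq^{2k}\le\frac{8\beta A}{\alpha}\sqrt{\frac{L}{\eta t}} .
\]
Summing with $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ yields the first term of the bound. The event that \eqref{e:good} fails contributes at most $NBT/(NT)=B$. Finally, $\eta=(\log T)^{-1/7}$ gives $L/\eta\le(1+8\sigma^2/\beta^2)\log^2(NT)$. \qed

\medskip
The original analysis likewise needs $T$ large enough that the first lag, there $1/\log T$, fits between the starting point and the optimum \cite[Claim B.2]{sgk}. If a lower bound on $\eta_0$ is known, a constant $\eta$ gives regret $\cO(N\sqrt{T\log(NT)})$ for every $T\ge2$.

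\section{The role of the PL inequality}\label{s:scope}

\subsection{Conditions that imply growth}

Merging a nonempty set $S$ of groups at a point $\x\in\cK$ means moving them in lockstep from $\x$. The \emph{merged cost} is
\[
\psi_{S,\x}(\tau)=\frac1{|S|}\sum_{i\in S}f_i(\x(i)+\tau),
\]
defined on the interval of $\tau$ for which all arguments lie in $\cX$. It is always convex and $\beta$-smooth. An argument that treats $S$ as a new group needs it to be PL as well.

\begin{lemma}\label{l:pl}
Let Assumption~\ref{a:smooth} hold and let $0<\alpha\le\beta$. Each of the following implies Assumption~\ref{a:growth}:
\begin{enumerate}
\item[(a)] every $f_i$ is $\alpha$-strongly convex on $\cX$;
\item[(b)] every $f_i$ is $\alpha$-PL on $\cX$, and $\bu\in\cK$ (which is automatic when $N=1$);
\item[(c)] every merged cost is $\alpha$-PL.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $\langle\nabla f(\x^*),\x-\x^*\rangle\ge0$. For the other parts, let $\psi$ be convex and $\alpha$-PL on a compact interval, with left-most minimizer $y^*$. To the left of $y^*$, the derivative of $\sqrt{\psi-\psi(y^*)}$ is at most $-\sqrt{\alpha/2}$. Integrating, and then using the PL inequality again, gives
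\begin{equation}\label{e:pl}
\psi(y)-\psi(y^*)\ge\tfrac\alpha2(y^*-y)^2\quad\text{and}\quad-\psi'(y)\ge\alpha(y^*-y)\qquad\text{for }y<y^*.
\end{equation}
For (b), take $\x^*=\bu$ and sum the first inequality over the groups.

For (c), let $\x^*$ be a minimizer in $\cK$ with the least coordinate sum. Given $\x\in\cK$ with $\bd=\x^*-\x\ge0$, put $S_\tau=\{i:\bd(i)>\tau\}$ for $0<\tau<\|\bd\|_\infty$. If $i\in S_\tau$ and $j\notin S_\tau$, then
\[
\x^*(i)>x_{\min}\qquad\text{and}\qquad\x^*(i)-\x^*(j)>\x(i)-\x(j)\ge-s(i,j).
\]
So the coordinates of $\x^*$ in $S_\tau$ can be lowered slightly, in lockstep, without leaving $\cK$. By the choice of $\x^*$ this strictly increases $f$. Hence the left-most minimizer of $\psi_{S_\tau,\x^*}$ is nonnegative, and \eqref{e:pl} gives
\[
h(\x)=\int_0^{\|\bd\|_\infty}-\sum_{i\in S_\tau}f_i'(\x^*(i)-\tau)\,d\tau\ge\int_0^{\|\bd\|_\infty}\alpha\tau|S_\tau|\,d\tau=\frac\alpha2\|\bd\|^2.\qedhere
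\]
\end{proof}

One might instead assume that the unaveraged sums $|S|\psi_{S,\x}$ are $\alpha$-PL. Then (c) holds with $\alpha/N$, and Theorem~\ref{t:main} still gives $\cO(N^2\sqrt T\log^2T)$ for large $T$.

\subsection{PL for individual groups is not enough}

\begin{theorem}\label{t:lower}
Let $N=2$, $\cX=[0,5]$, $s(1,2)=0$ and $s(2,1)=1$, and let the noise be independent standard Gaussian. There is a family of instances, in each of which $f_1$ and $f_2$ are convex, $1$-smooth and $\frac1{16}$-PL with minimizers $\bu=(1,4)$, such that for every EFTD algorithm:
\begin{enumerate}
\item for every $T$, the worst-case regret over the family is at least $T^{2/3}/864$;
\item for every $\nu<2/3$, some fixed instance in the family has $\sup_T\Regret(T)/T^\nu=\infty$.
\end{enumerate}
\end{theorem}

The algorithm may be randomized and may know $T$ and the family. The result extends to $N>2$ by adding groups with a known quadratic cost and slack $5$ to and from all others.

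\paragraph{Proof sketch.} Group 1 should stay low and Group 2 should go high, but Group 2 cannot pass Group 1. On a stretch of constant length, their slopes cancel except for a remainder $-\gamma$. The algorithm has to cross this stretch or lose order $\gamma T$. The joint cost may, however, turn upward in any one of about $1/\gamma$ windows, and missing the turn loses order $\gamma^2T$. Checking a window takes about $\gamma^{-4}$ periods, each costing order $\gamma$, so checking all of them costs order $\gamma^{-4}$. The choice $\gamma\approx T^{-1/6}$ balances the last two losses. Part 2 follows by Baire's theorem. The full proof is in Appendix~\ref{app:lower}.

\section{Discussion and Conclusion}\label{s:discussion}

The regret bound rests on two properties of the envy constraints. Closure under $\wedge$ and $\vee$ prevents overshooting, and invariance along $\one$ makes exploration feasible and cheap. We close with three remarks.

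\begin{enumerate}
\item \textbf{First-order methods.} It is asked in \cite[Section 7]{sgk} how a projected method could avoid overshooting when the optimal face is unknown. Lemma~\ref{l:step}(1) answers this for separable costs. Its proof applies to any closed convex sublattice and does not use growth.

\item \textbf{Smooth convex costs.} It is left open in \cite{sgk} whether smoothness and convexity alone allow regret $\widetilde\cO(\sqrt T)$. They do not, even for one group. The functions $\psi_p$ of Appendix~\ref{app:lower} are convex and $2$-smooth. A monotone algorithm that plays $y_t$ against $\psi_p$ yields a two-group EFTD algorithm with the same regret, by playing $(y_t,\min\{y_t,4\})$. So Theorem~\ref{t:lower} applies to it.

\item \textbf{Remaining gaps.} We do not prove an upper bound matching Theorem~\ref{t:lower}. We also do not know whether a logarithmic factor is necessary under Assumption~\ref{a:growth}.
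\end{enumerate}

\appendix

\section{Analysis for Section~\ref{s:scope}}\label{app:lower}

This appendix proves Theorem~\ref{t:lower}; the upper bound does not depend on it. We use two standard facts \cite[Chapters 14--15]{ls}. Pinsker's inequality states that $|P(E)-Q(E)|\le\sqrt{\mathrm{KL}(P\|Q)/2}$ for every event $E$. The chain rule concerns an algorithm run up to a bounded stopping time on two instances with standard Gaussian noise. It states that the divergence between the two transcripts is half the expected sum, under the first instance, of the squared differences between the means of the observations.

\paragraph{The instances.} Let $\cP$ be the set of nondecreasing $1$-Lipschitz functions $p:[0,5]\to\mathbb R$ with $p(y)=y-1$ on $[0,\frac32]$. It is a complete metric space under the supremum norm. Instance $p$ has costs
\[
f_1(y)=\int_0^yp(z)\,dz,\qquad f_2(y)=\int_0^y\max\{-1,z-4\}\,dz ,
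\]
with the derivatives continued outside $\cX$ with slope $1$. Both costs are convex and $1$-smooth, with minimizers $1$ and $4$. On $\cX$ we have $|y-\bu(i)|\le8|f_i'(y)|$, so convexity gives $f_i(y)-f_i(\bu(i))\le8f_i'(y)^2$. Thus both costs are $\frac1{16}$-PL.

The envy constraints read $\x(1)-1\le\x(2)\le\x(1)$. The least cost of a point of $\cK$ with $\x(1)=y$ is therefore
\[
\psi_p(y)=f_1(y)+f_2(\min\{y,4\}).
\]
This function is convex, and $\psi_p'=p-1$ on $[0,3]$. Fix an EFTD algorithm and write $y_t=\x_t(1)$. The sequence $y_t$ is nondecreasing, and $h(\x_t)\ge\psi_p(y_t)-\min\psi_p$.

\begin{claim}[local lower bound]\label{c:local}
Let $p\in\cP$ and $\ell\in(0,1]$ satisfy $p(3-\ell)\ge1$. Let $R$ be the supremum of $\Regret(T)$ over the instances in $\cP$ within distance $2\ell$ of $p$. Then $R\ge\ell^2T^{2/3}/864$.
\end{claim}

\begin{proof}
Put $J=\lceil T^{1/6}\rceil$ and $\gamma=\ell/(6J)$. Since $p(\frac32)=\frac12$, there is $a\in[\frac32,3-\ell]$ with $p(a)=1-\gamma$. Insert a flat piece into $p$ at $a$, and then add a small ramp:
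\[
p_0(y)=\begin{cases}p(y),&y\le a,\\ 1-\gamma,&a\le y\le a+\ell,\\ p(y-\ell),&y\ge a+\ell,\end{cases}
\qquad p_\theta(y)=p_0(y)+\min\{(y-\theta)_+,3\gamma\}.
\]
Here $\theta\in\{a+3\gamma j:0\le j<J\}$, so the $J$ windows $(\theta,\theta+3\gamma]$ partition $(a,a+\ell/2]$. Each ramp lies inside the flat piece. Hence all these functions belong to $\cP$, and they are within $\ell+3\gamma\le2\ell$ of $p$.

Under $p_0$ we have $\psi_{p_0}'\le-\gamma$ on $[0,a+\ell]$, so every period with $y_t\le a+\ell/2$ has regret at least $\gamma\ell/2$. The number $M$ of such periods therefore satisfies $\mathbb E_0M\le2R/(\gamma\ell)$. Fix a $\theta$ whose window is visited in at most $2R/(\gamma\ell J)=12R/\ell^2$ periods, in expectation under $p_0$.

Under $p_\theta$ we have $\psi_{p_\theta}'\ge\gamma$ on $[\theta+2\gamma,5]$, so every period with $y_t>\theta+3\gamma$ has regret at least $\gamma^2$.

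Let $E$ be the event $y_{\lceil T/2\rceil}\le\theta+3\gamma$. By monotonicity, $M\ge T/2$ on $E$, while off $E$ at least $T/2$ periods have $y_t>\theta+3\gamma$. Markov's inequality gives
\[
\mathbb P_0(E)\le\frac{4R}{\gamma\ell T},\qquad\mathbb P_\theta(E^c)\le\frac{2R}{\gamma^2T}.
\]

Stop the transcript as soon as the algorithm chooses some $y_t>\theta+3\gamma$, before it sees the feedback of that period. By monotonicity, the stopped transcript determines $E$. The two versions of $f_1$ agree on $[0,\theta]$ and differ by at most $\frac92\gamma^2$ on the window, and $f_2$ is common to both. So the divergence between the stopped transcripts is at most
\[
\frac12\cdot\frac{12R}{\ell^2}\cdot\Big(\frac92\gamma^2\Big)^2\le\frac{128R\gamma^4}{\ell^2}.
\]
Pinsker's inequality now yields
\[
1=\mathbb P_\theta(E)+\mathbb P_\theta(E^c)\le\frac{4R}{\gamma\ell T}+\frac{8\gamma^2\sqrt R}{\ell}+\frac{2R}{\gamma^2T}.
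\]
One of the three terms is at least $\frac13$. Since $\frac{\ell}{12}T^{-1/6}\le\gamma\le\frac\ell6T^{-1/6}$, we conclude that
\[
R\ge\min\Big\{\frac{\gamma\ell T}{12},\ \frac{\ell^2}{576\gamma^4},\ \frac{\gamma^2T}{6}\Big\}\ge\frac{\ell^2T^{2/3}}{864}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Part 1 is Claim~\ref{c:local} with $p(y)=y-1$ and $\ell=1$.

For part 2, note first that $\Regret(T)$ is continuous in $p$ for fixed $T$. Indeed, changing $p$ by at most $\rho$ changes $f_1$ by at most $5\rho$ on $\cX$. It therefore changes the bounded function $h$ by at most $10\rho$, and the law of the transcript by at most $\frac52\rho\sqrt T$ in total variation. Hence the sets
\[
\cP_c=\{p\in\cP:\Regret(T)\le cT^\nu\text{ for all }T\},\qquad c=1,2,\dots,
\]
are closed. If part 2 failed, they would cover $\cP$. By Baire's theorem, one of them would then contain a ball centered at a point $p$ of the nonempty open set $\{p\in\cP:p(3)>1\}$. Choose $\ell\in(0,1]$ so small that $p(3-\ell)\ge1$ and $2\ell$ is less than the radius of this ball. Claim~\ref{c:local} gives $\ell^2T^{2/3}/864\le cT^\nu$ for all $T$, which is impossible because $\nu<2/3$.
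\end{proof}

\end{document}
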